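\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,natbib,hyperref}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\EE}[1]{\mathbb{E}[{#1}]}
\newcommand{\PP}[1]{\mathbb{P}\{{#1}\}}
\newcommand{\One}[1]{\mathbbm{1}\{{#1}\}}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Lcalh}{\widehat{\mathcal{L}}_n}
\newcommand{\Lcalt}{\widetilde{\mathcal{L}}_n^k}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\Vt}{\widetilde{V}}
\newcommand{\wh}{\widehat{w}}
\newcommand{\wt}{\widetilde{w}_n^k}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Binary classification with a single corrupted label}
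\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flipping training labels at random is known to regularize logistic regression. We ask how few flipped labels are needed, and find that one can be enough. For Gaussian or centered log-concave features in dimension $d$, and with no assumption on the labels, unpenalized logistic regression on $n$ points with one flipped label has vanishing excess risk whenever $d=o(n^{2/3})$. The exponent is sharp: after $k$ flips, a separable Gaussian sample remains separable with probability $\PP{\chi^2_k\leq \pi^2d^3/(3n^2)}+o(1)$, for each fixed $k$. We also find the best number of flips. For Gaussian features, the minimax excess risk of linear predictors is of order $d/n+(\log n)^{1/4}/\sqrt{n}$, and $k$ flips attain this rate if and only if $k$ is of order $\sqrt{\log n}+d^2/n$.
\end{abstract}

\section{Introduction}
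Suppose that we fit a logistic regression to $n$ labeled points in $\R^d$. If a hyperplane separates the two classes, then the fitted coefficients diverge and there is no estimator to speak of. \citet{lee2021} observed that errors in the labels can repair this. If each label is flipped with probability $\rho$, then the loss acquires, in expectation, a penalty comparable to $\rho$ times the norm of the coefficient vector. Their risk bound applies once about $d\log n$ labels are flipped, and it is smallest when about $\sqrt{nd\log n}$ are.

This explanation averages over many corrupted points, and it is natural to expect that at least $d$ of them are needed, since there are $d$ directions to control. In this paper we ask what happens with far fewer. For example, suppose that an analyst reverses the label of one data point, chosen without looking at the data, and then runs ordinary logistic regression. Has the problem been regularized?

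\subsection{Setting and notation}
Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.~in $\R^d\times\{\pm1\}$, where $2\leq d\leq n$. The function $\eta(x)=\PP{Y=+1\mid X=x}$ is arbitrary. We write $Z=YX$ and $Z_i=Y_iX_i$, and we use the logistic loss $\ell(t)=\log(1+e^{-t})$. The risk, empirical risk and excess risk of $w\in\R^d$ are
\[\Lcal(w)=\EE{\ell(Z^\top w)},\qquad \Lcalh(w)=\frac1n\sum_{i=1}^n\ell(Z_i^\top w),\qquad \Ecal(w)=\Lcal(w)-\inf_{w'\in\R^d}\Lcal(w').\]
The infimum is unconstrained and need not be attained.

We flip exactly $k$ labels, chosen independently of the data. By symmetry we may take them to be the first $k$, so that $\Yt_i=-Y_i$ for $i\leq k$ and $\Yt_i=Y_i$ for $i>k$. The {\em corrupted estimator} is
\[\wt=\argmin_{w\in\R^d}\Lcalt(w),\qquad\textnormal{where}\qquad \Lcalt(w)=\frac1n\sum_{i=1}^n\ell(X_i^\top w\cdot\Yt_i).\]
Under our assumptions the $X_i$ span $\R^d$ almost surely, so there is at most one minimizer. If there is none, we set $\Ecal(\wt)=\infty$. The homogeneous noise model of \citet{lee2021} is recovered by drawing $k\sim\textnormal{Binomial}(n,\rho)$. Finally, $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$.

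\subsection{Summary of questions and results}
We ask how many flips are necessary for $\wt$ to perform well for every $\eta$, and how many are best.

Our first finding is that {\bf one corrupted label is enough when $d=o(n^{2/3})$}. More generally, for a class of feature distributions that includes all centered log-concave ones, the excess risk tends to zero in probability, uniformly over $\eta$, whenever $k\geq1$ and $d^3/n^2\ll k\ll n$ (Theorem~\ref{thm:main}).

Second, {\bf the threshold $d^3/n^2$ is exact}. For Gaussian features with separable labels, we compute the limiting probability that $\wt$ exists. It is a chi-square probability for fixed $k$, and for growing $k$ it jumps from zero to one at $k=\frac{\pi^2}{3}\cdot\frac{d^3}{n^2}$ (Theorem~\ref{thm:exist}).

Third, {\bf the best number of corrupted labels is of order $\sqrt{\log n}+d^2/n$} for Gaussian features. With this many flips the excess risk is $O\big(d/n+(\log n)^{1/4}/\sqrt n\big)$. No method of fitting a linear predictor has a better worst-case rate, and no other order of $k$ attains it (Theorem~\ref{thm:opt}). In particular, until $n$ is nearly $d^2$, a larger sample calls for fewer corrupted labels.

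\subsection{Prior work}
The view of {\em corruption as regularization} is due to \citet{lee2021}. For $\rho\gtrsim d\log n/n$ they bound the excess risk by a multiple of $\rho^{1/2}+\rho^{-1/2}\sqrt{d\log n/n}$, which is at best $(d\log n/n)^{1/4}$. Their theorem covers a class of losses, holds with probability $1-n^{-\alpha}$, and does not need the lower bound on the density that we impose below.

The {\em existence of the estimator} is equivalent to the data not being separable \citep{albert1984}. \citet{candes2020} reduced this question to conic geometry and found the phase transition when $d/n$ and the noise level are fixed; see also \citet{montanari2019}. We use their reduction, in a regime where both quantities vanish. In finite samples, a bound of \citet{hayakawa2023} makes separation unlikely when $\rho\geq 3d/n$. \citet{kuchelmeister2024} expresses the probability of separation through intrinsic volumes, and gives bounds for sign-flip noise that likewise need $\rho$ to be at least of order $d/n$. \citet{kabluchko2021} counts the faces of a related random polytope, and we compare with his formula after Theorem~\ref{thm:exist}.

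For {\em risk bounds with a strong signal}, the closest work is that of \citet{chardon2024}; see also \citet{kuchelmeister2023} and, for parameter estimation in the well-specified Gaussian model, \citet{chen2026}. Suppose the features are regular, the labels are arbitrary, and $\Lcal$ has a minimizer of norm at most $B\geq e$. At a fixed confidence level, \citet[Theorem 4]{chardon2024} bound the excess risk of the uncorrupted estimator by a multiple of $\log^4(B)(d+B)/n$, provided that $n\gtrsim\log^4(B)(Bd+B^2)$. The corrupted distribution has $B\lesssim\rho^{-1/2}$, so their theorem applies to it once $n\rho$ exceeds $1+d^2/n$ by logarithmic factors. The scale $d^2/n$ can therefore be anticipated from their work, but a bounded number of flips and the range $d^3/n^2\ll k\ll d^2/n$ lie outside it. We take from these papers the idea of localizing in a norm that treats the radial direction separately.

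Our {\em lower bounds} use the counting argument of \citet{long1995} and a two-point argument with rare outliers. Related limitations of linear predictors under logistic loss appear in \citet{hazan2014} and \citet{chardon2024}.

\section{Main results}

\subsection{Intuition: a linear term acts as a norm on a narrow cone}\label{sec:intuition}
Since $\ell(-t)=\ell(t)+t$, corruption adds a linear function to the empirical risk:
\begin{equation}\label{eqn:linear}
\Lcalt(w)=\Lcalh(w)+\frac{S^\top w}{n},\qquad\textnormal{where}\qquad S=\sum_{j=1}^kZ_j.
\end{equation}
A linear function is a poor penalty on $\R^d$, as it is negative on half of the space. The following heuristic explains why it works nonetheless.

Suppose that $Y=\sign(X^\top u)$ for a unit vector $u$. The clean loss $\Lcalh$ already grows in every direction outside a cone around $u$, of angle about $d/n$. A penalty is needed only inside this cone. The vector $S$ has a component of order $k$ along $u$ and a component of order $\sqrt{kd}$ orthogonal to $u$, so inside the cone
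\[S^\top w\approx\Big(k\pm\sqrt{kd}\cdot\frac dn\Big)\cdot\norm{w}.\]
This is a norm penalty as soon as $k\gg d^3/n^2$. Thus the clean points control $d-1$ directions, and the corrupted points need only control the remaining one.

\subsection{Results for general features}
\subsubsection{Theoretical results}
We assume that the two-dimensional projections of $X$ have light tails and put mass near the origin. Conditions of this type are common in work on learning halfspaces \citep{diakonikolas2020}.

\begin{assumption}\label{asm:X}
There are $a\in(0,1]$ and $p\in[1,2]$ such that, after an invertible linear transformation of $X$, the following holds. For all orthonormal $u,e\in\R^d$, the pair $(X^\top u,X^\top e)$ has a density $f$ with
\[a\cdot\One{\norm{z}\leq a}\leq f(z)\leq a^{-1}\exp\{-a\norm{z}^p\}\textnormal{ for all $z\in\R^2$}.\]
\end{assumption}
\noindent The transformation does not change $\Ecal(\wt)$, so in the proofs we take it to be the identity. Two examples are:
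\begin{itemize}
\item Every nondegenerate $\mathcal{N}(0,\Sigma)$ distribution, with $p=2$ and a universal $a$.
\item Every centered log-concave density on $\R^d$, with $p=1$ and a universal $a$. This follows from the bounds on isotropic log-concave densities in \citet{lovasz2007} and \citet{klivans2009}.
\end{itemize}
Define
\[h(x)=\big(1+\log x\big)^{1/p},\qquad k_*=h(n)+\frac{d^2}{n},\qquad \eps_n=\sqrt{\frac{k_*}{n}}\asymp\frac dn+\sqrt{\frac{h(n)}{n}}.\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm:X} hold and fix $\delta\in(0,1)$. Suppose that $k\geq1$ satisfies
\[C_0\cdot\frac{d^3}{n^2}\leq k\leq\frac{n}{C_0}.\]
Then for every $\eta$, with probability at least $1-\delta$, the estimator $\wt$ exists and
\begin{equation}\label{eqn:main}
\Ecal(\wt)\leq C_1\,\eps_n\left[\sqrt{\frac{k}{k_*}}+\frac{k_*}{k}\right].
\end{equation}
If in addition $k\leq2k_*$, and $\Lcal$ has a minimizer $w_*$ with $B=\max\{1,\norm{w_*}\}\leq1/(C_0\eps_n)$, then on the same event
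\begin{equation}\label{eqn:adapt}
\Ecal(\wt)\leq C_1\cdot\frac{d+B\,h(B)}{n}.
\end{equation}
The constants $C_0,C_1$ depend only on $a$ and $\delta$.
\end{theorem}

For Gaussian features, the bound~\eqref{eqn:main} is of order
\[\frac{(\log n)^{3/4}}{\sqrt n}+\frac{d^3}{n^2}\quad\textnormal{for $k=1$},\qquad\qquad \frac{(\log n)^{1/4}}{\sqrt n}+\frac dn\quad\textnormal{for $k=\lceil k_*\rceil$}.\]
The bound~\eqref{eqn:adapt} concerns problems that did not need regularization in the first place. Despite the flips, it is at least as good as the fixed-confidence bound of \citet{chardon2024} for clean labels, and its $d/n$ term has no logarithmic factor.

The theorem carries over to homogeneous noise, since a $\textnormal{Binomial}(n,\rho)$ variable lies in $[n\rho/2,2n\rho]$ with probability at least $1-4/(n\rho)$. For a sufficiently large constant $C$, the excess risk in that model is
\[O\big(\rho^{1/2}+\eps_n^3/\rho\big)\quad\textnormal{whenever}\quad C\max\{1/n,(d/n)^3\}\leq\rho\leq 1/C.\]

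The lower bound on the density cannot simply be dropped. Let the first coordinate of $X$ be uniform on $[-2,-1]\cup[1,2]$, let $Y$ be its sign, and let the other coordinates be independent standard normals. Then $Z_i=(V_i,G_i)$ with $V_i\in[1,2]$ and $G_i\sim\mathcal{N}(0,\mathbf{I}_{d-1})$. After one flip, the vector $(\norm{G_1}^2/3,-G_1)$ still separates the sample if $G_i^\top G_1<\norm{G_1}^2/3$ for all $i>1$. By a union bound, this has probability tending to one when $d\geq20\log n$.

\subsubsection{Proof of Theorem~\ref{thm:main}}
Here and in the appendix, $c$ and $C$ are positive constants that depend only on $a$ and $\delta$ and may change from line to line. They do not depend on the number $\kappa$ introduced below.

Given a radius $T\geq1$, let $w_0$ minimize $\Lcal$ over $\{\norm{w}\leq T\}$. It is unique because $\Lcal$ is strictly convex. Write $w_0=ru$ with $r\geq0$ and $\norm{u}=1$, and set $R=\max\{1,r\}$. For $v\in\R^d$, let $v_\parallel=u^\top v$ and $v_\perp=v-v_\parallel u$. We use the following norm and its dual:
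\[\norm{v}_R^2=v_\parallel^2/R^2+\norm{v_\perp}^2,\qquad\norm{v}_{R,*}^2=R^2v_\parallel^2+\norm{v_\perp}^2.\]
We need two lemmas, which are proved in the appendix. The first describes the population risk.

\begin{lemma}\label{lem:pop}
Under Assumption~\ref{asm:X}, the following hold for every $T\geq 1$.
\begin{enumerate}[(a)]
\item $\nabla\Lcal(w_0)=-\lambda u$, where $0\leq\lambda\leq C/R^2$, and $\lambda=0$ if $r<T$. Also, $\EE{(Z^\top u)_-}\leq C/R^2$.
\item If $w_\parallel>0$, then $\Lcal(w)\leq C(1+\norm{w_\perp}^2)/w_\parallel+Cw_\parallel/R^2$.
\item If $\norm{v}_R\leq\frac12$, then $\Lcal(w_0+v)-\Lcal(w_0)-\nabla\Lcal(w_0)^\top v\leq C\norm{v}_R^2/R$.
\end{enumerate}
\end{lemma}

The second describes the corrupted empirical risk. It is important that~\eqref{eqn:growth} holds on all of $\R^d$, because with few flips $\wt$ may be far from $w_0$.

\begin{lemma}\label{lem:emp}
Under Assumption~\ref{asm:X}, there are $\kappa_0\in(0,1)$ and $c_1>0$, depending only on $a$ and $\delta$, with the following property. Suppose that $T\geq1$ and
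\begin{equation}\label{eqn:T}
\max\left\{\frac{Td}{n},\ \frac{T^2k}{n},\ \frac{T^2h(n)}{n}\right\}\leq\kappa\leq\kappa_0.
\end{equation}
Let $g=\nabla\Lcalt(w_0)-\nabla\Lcal(w_0)$. Then with probability at least $1-\delta$,
\begin{gather}
\Lcalt(w_0+v)-\Lcalt(w_0)-\nabla\Lcalt(w_0)^\top v\geq\frac{c_1}{R}\min\{\norm{v}_R^2,\norm{v}_R\}\textnormal{ for all $v\in\R^d$},\label{eqn:growth}\\
\norm{g}_{R,*}^2\leq C\left[\frac{d}{nR}+\frac{h(R)}{n}+\frac{R^2k^2}{n^2}\right],\label{eqn:grad}\\
\Lcalt(w_0)\leq C/R,\qquad S_\parallel\geq(c-C/R^2)\,k,\qquad\norm{S}\leq C(k+\sqrt{kd}).\label{eqn:S}
\end{gather}
\end{lemma}

To prove the theorem, take
\[T=\kappa\sqrt{\frac{n}{k+k_*}},\]
which satisfies~\eqref{eqn:T} for any $\kappa\leq\kappa_0$. By~\eqref{eqn:T}, the right-hand side of~\eqref{eqn:grad} is at most $3C\kappa/R^2$. We fix $\kappa$ small enough that~\eqref{eqn:grad} implies
\[\beta:=R\norm{g}_{R,*}/c_1\leq1/4.\]
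The conditions on $k$ give $n\geq C_0$, $d/n\leq C_0^{-2/3}$ and $d/(kn)\leq(C_0n)^{-1/3}$. Hence the two quantities
\begin{equation}\label{eqn:small}
\frac1{T^2}=\frac{1}{\kappa^2}\left[\frac kn+\frac{h(n)}{n}+\frac{d^2}{n^2}\right],\qquad
\frac{d}{kT^2}=\frac{1}{\kappa^2}\left[\frac dn+\frac{d\,h(n)}{kn}+\frac{d^3}{kn^2}\right]
\end{equation}
can be made as small as we like by taking $C_0$ large. In particular $T>1$.

We now work on the event of Lemma~\ref{lem:emp}. Let $w=w_0+v$ be any point with $\Lcalt(w)\leq\Lcalt(w_0)$, and write $m=\norm{v}_R$ and $x=v_\parallel/R$. Since $\nabla\Lcalt(w_0)=g-\lambda u$, the bound~\eqref{eqn:growth} gives
\begin{equation}\label{eqn:key}
\min\{m^2,m\}\leq\frac{\lambda R^2}{c_1}\cdot x+\beta m.
\end{equation}
In each of two cases we will show that the set of such $w$ is bounded, so that $\wt$ exists and belongs to it, and we will bound $\Ecal(w)$ on this set.

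{\em Case 1: $r<T$.} Here $\lambda=0$ and $w_0$ minimizes $\Lcal$ over $\R^d$. From~\eqref{eqn:key} we get $m\leq\beta\leq1/4$. By Lemma~\ref{lem:pop}(c), then~\eqref{eqn:grad}, and then~\eqref{eqn:T},
\begin{equation}\label{eqn:case1}
\Ecal(w)\leq\frac{C\beta^2}{R}\leq C\left[\frac{d+R\,h(R)}{n}+\frac{R^3k^2}{n^2}\right]\leq\frac CT.
\end{equation}

{\em Case 2: $r=R=T$.} If $x\leq0$, then~\eqref{eqn:key} again gives $m\leq1/4$, and so $x\geq-1/4$. If $x>0$, then~\eqref{eqn:key} and $\lambda R^2\leq C$ give $m\leq1+Cx$. Since $w_\parallel=T(1+x)$ and $\norm{w_\perp}\leq m$, in both situations
\begin{equation}\label{eqn:cone}
w_\parallel\geq3T/4\qquad\textnormal{and}\qquad\norm{w_\perp}\leq Cw_\parallel/T.
\end{equation}
This is the narrow cone of Section~\ref{sec:intuition}. On it, \eqref{eqn:S} yields
\[S^\top w\geq S_\parallel w_\parallel-\norm{S}\norm{w_\perp}\geq kw_\parallel\left[c-\frac{C}{T^2}-\frac CT-C\sqrt{\frac{d}{kT^2}}\,\right]\geq\frac c2\cdot kw_\parallel,\]
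where the last step holds by~\eqref{eqn:small} if $C_0$ is large. On the other hand, since $\Lcalh\geq0$, the identity~\eqref{eqn:linear} shows that
\[S^\top w/n\leq\Lcalt(w)\leq\Lcalt(w_0)\leq C/T.\]
Therefore $w_\parallel\leq Cn/(kT)$, which together with~\eqref{eqn:cone} bounds $w$. Lemma~\ref{lem:pop}(b) and~\eqref{eqn:cone} now give
\[\Ecal(w)\leq\Lcal(w)\leq\frac{C}{w_\parallel}+\frac{Cw_\parallel}{T^2}\leq\frac CT+\frac{Cn}{kT^3}.\]

Since $kT^2\leq n$, in both cases we have shown that
\[\Ecal(\wt)\leq\frac{Cn}{kT^3}=\frac{C}{\kappa^3}\cdot\frac{(k+k_*)^{3/2}}{k\sqrt n},\]
which implies~\eqref{eqn:main}.

Finally, under the additional conditions, $T\geq\kappa/(\sqrt3\,\eps_n)>B$ if $C_0$ is large. Thus $w_0=w_*$ and we are in Case 1 with $R=B$. It remains to bound the term
\[\frac{B^3k^2}{n^2}\leq8\left(\frac{Bd}{n}\right)^3\cdot\frac dn+\frac{8B}{n}\cdot\frac{B^2h(n)^2}{n}\]
in~\eqref{eqn:case1}. We have $Bd/n\leq1$ by~\eqref{eqn:T}. If $B\leq n^{1/4}$, then $B^2h(n)^2/n\leq C$. If $B>n^{1/4}$, then $B^2h(n)^2/n\leq h(n)\leq4h(B)$, again using~\eqref{eqn:T}. This proves~\eqref{eqn:adapt}.\qed

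\subsection{Results for Gaussian features}
\subsubsection{Theoretical results}
For the rest of this section $X\sim\mathcal{N}(0,\mathbf{I}_d)$ and $p=2$, so that $k_*\asymp\sqrt{\log n}+d^2/n$. Our next result shows that the condition $k\gtrsim d^3/n^2$ is needed even for $\wt$ to exist.

\begin{theorem}\label{thm:exist}
Let $Y$ be the sign of the first coordinate of $X$. Let $n\to\infty$ with $2\leq d\leq n$, $1\leq k=o(n)$, and $d^3/(kn^2)\to\gamma\in[0,\infty]$.
\begin{enumerate}[(a)]
\item If $k$ is fixed, then $\PP{\wt\textnormal{ does not exist}}\to\PP{\chi_k^2\leq\pi^2k\gamma/3}$.
\item If $k\to\infty$, then this probability tends to $0$ if $\gamma<3/\pi^2$ and to $1$ if $\gamma>3/\pi^2$.
\end{enumerate}
\end{theorem}

Combining Theorems~\ref{thm:main} and~\ref{thm:exist}, one flipped label gives vanishing excess risk, uniformly over $\eta$, if and only if $d=o(n^{2/3})$.

The constant can be checked against a known formula. With $k=1$, the sample remains separable when $Z_1$ spans an extreme ray of the cone generated by $Z_1,\dots,Z_n$. Formally expanding $n\cdot\PP{\chi_1^2\leq\pi^2d^3/(3n^2)}$ for large $n$ predicts $\sqrt{2\pi/3}\cdot d^{3/2}$ extreme rays. This agrees with the count of \citet{kabluchko2021} for the limiting polytope, where $n\to\infty$ first and $d\to\infty$ afterwards.

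Our last result shows that $\eps_n$ is the best possible rate, and that $k_*$ is the right number of flips for the estimator itself, not only for our upper bound.

\begin{theorem}\label{thm:opt}
\begin{enumerate}[(a)]
\item There is a universal $c>0$ such that, for all $2\leq d\leq n$ and every possibly randomized estimator $\wh\in\R^d$ computed from the clean sample,
\[\sup_\eta\,\PP{\Ecal(\wh)\geq c\,\eps_n}\geq0.4.\]
\item For every $M\geq1$ there is an $M'$ with the following property. If $n\geq M'd$, and $\PP{\Ecal(\wt)\leq M\eps_n}\geq0.9$ for every $\eta$, then $k_*/M'\leq k\leq M'k_*$.
\end{enumerate}
\end{theorem}
\noindent Conversely, by Theorem~\ref{thm:main}, any $k\asymp k_*$ attains the rate $\eps_n$ once $n/d$ exceeds a constant.

\subsubsection{Proof of Theorem~\ref{thm:exist}}
We start with the reduction of \citet{candes2020}. Let $V_i$ be the absolute value of the first coordinate of $X_i$, and let $\Vt=(-V_1,\dots,-V_k,V_{k+1},\dots,V_n)$. The matrix with rows $\Yt_iX_i^\top$ is $[\Vt,G]$, where $G\in\R^{n\times(d-1)}$ has i.i.d.~standard normal entries and is independent of $\Vt$. The minimizer fails to exist if and only if $t\Vt+Gb\in\R_+^n$ for some $(t,b)\neq0$ \citep{albert1984}. Since $\Vt$ has entries of both signs and $G$ is injective, this is almost surely equivalent to
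\[\textnormal{range}(G)\cap\Kcal\neq\{0\},\qquad\textnormal{where}\qquad\Kcal=\R\Vt+\R_+^n.\]

Let $\xi\sim\mathcal{N}(0,\mathbf{I}_n)$ be independent of the data, and define
\[D=\dist(-\xi,\Kcal),\qquad\Delta=\EE{D^2\mid\Vt}.\]
The cone $\Kcal$ has statistical dimension $n-\Delta$, and $\textnormal{range}(G)$ is a uniformly random subspace of dimension $d-1$. The approximate kinematic formula \citep[Theorem I]{amelunxen2014} therefore states that, for any $\alpha\in(0,1)$,
\begin{equation}\label{eqn:kinematic}
\PP{\textnormal{range}(G)\cap\Kcal\neq\{0\}\mid\Vt}\ \begin{cases}\leq\alpha,&\textnormal{if }d-1\leq\Delta-\sqrt{8n\log(4/\alpha)},\\ \geq1-\alpha,&\textnormal{if }d-1\geq\Delta+\sqrt{8n\log(4/\alpha)}.\end{cases}
\end{equation}

It remains to find $\Delta$. We have $D^2=\min_{t\in\R}\Phi(t)$, where
\[\Phi(t)=\sum_{j\leq k}(\xi_j+tV_j)_+^2+\sum_{i>k}(\xi_i-tV_i)_+^2.\]
Set $\tau=(n/k)^{1/3}\to\infty$ and $N=k\tau^2=n/\tau=(kn^2)^{1/3}$. We may use the same sequence $V_1,V_2,\dots$ for all $n$. Then $q_n=\frac1k\sum_{j\leq k}V_j^2$ converges almost surely to a limit $q>0$, where $q\sim\chi_k^2/k$ in case (a) and $q=1$ in case (b).

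Fix $s>0$ and take $t=s\tau$. The square root of the first sum in $\Phi(t)$ differs from $t\sqrt{kq_n}=s\sqrt{Nq_n}$ by at most $(\sum_{j\leq k}\xi_j^2)^{1/2}=O_P(\sqrt k)=o_P(\sqrt N)$. For the second sum, let $\phi$ be the standard normal density. By dominated convergence,
\[t\cdot\EE{(\xi_1-tV_1)_+^2}=\int_0^\infty2\phi(y/t)\,\EE{(\xi_1-y)_+^2}\,dy\ \longrightarrow\ 2\phi(0)\cdot\frac{\EE{(\xi_1)_+^3}}{3}=\frac{2}{3\pi}.\]
The same substitution gives $\EE{(\xi_1-tV_1)_+^4}=O(1/t)$. So the second sum has mean $(1+o(1))\cdot\frac{2N}{3\pi s}$ and variance $O(N)$. We conclude that, for every $s>0$,
\[\frac{\Phi(s\tau)}{N}\ \longrightarrow\ qs^2+\frac{2}{3\pi s}\quad\textnormal{in probability}.\]

The limit diverges at both ends of $(0,\infty)$, and its minimum value is $(3q/\pi^2)^{1/3}$. Every subsequence has a further subsequence along which the convergence holds almost surely for all rational $s>0$. Along it, convexity of $\Phi$ makes the convergence locally uniform on $(0,\infty)$, and hence the minimum over $\R$ converges as well. Thus $D^2/N\to(3q/\pi^2)^{1/3}$ in probability.

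Since $D$ is a $1$-Lipschitz function of $\xi$, the Gaussian Poincar\'e inequality gives $\textnormal{Var}(D\mid\Vt)\leq1$. Hence $D-\sqrt\Delta=O_P(1)$, and $\Delta/N\to(3q/\pi^2)^{1/3}$ in probability too. Finally, $\sqrt n=o(N)$ and $d/N\to\gamma^{1/3}$. By~\eqref{eqn:kinematic}, the probability that $\wt$ does not exist tends to $\PP{q<\pi^2\gamma/3}$ whenever $\PP{q=\pi^2\gamma/3}=0$. This proves both parts.\qed

\subsubsection{Proof of Theorem~\ref{thm:opt}}
In this proof $c,C$ are universal constants, and $c_M,C_M$ depend only on $M$. Let $\zeta\sim\mathcal{N}(0,1)$. For each unit vector $u$ we consider two distributions.

Under $P_u$, the label is $Y=\sign(X^\top u)$. We have $\ell(t)=\ell(|t|)+(|t|-t)/2$ and $\EE{Z}=\sqrt{2/\pi}\cdot u$, so the risk is
\[\Lcal_u(w)=\psi(\norm{w})+\frac{\norm{w}-u^\top w}{\sqrt{2\pi}},\qquad\textnormal{where}\qquad\frac{c}{1+s}\leq\psi(s):=\EE{\ell(s|\zeta|)}\leq\frac Cs.\]
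Its infimum is zero. Let $\theta(w)$ be the angle between $w$ and $u$, with $\theta(0)=\pi/2$. Then the excess risk satisfies
\begin{equation}\label{eqn:Eu}
\Ecal_u(w)\geq\frac{c}{1+\norm{w}}+c\norm{w}\,\theta(w)^2,\qquad\textnormal{and hence}\qquad\Ecal_u(w)\geq c\,\theta(w).
\end{equation}

Under $P_u'$, the label is the same except that it is reversed when $|X^\top u|>b$, where $\PP{|\zeta|>b}=1/(10n)$. Samples of size $n$ from $P_u$ and $P'_u$ are within $0.1$ in total variation. Let $\mu=\EE{|\zeta|\cdot\One{|\zeta|>b}}$, so that $\mu\asymp h(n)/n$ and $\mu\leq1/\sqrt{2\pi}$. The risk under $P'_u$ is $\Lcal_u(w)+\mu u^\top w$. This is at least $\mu\norm{w}$ for all $w$, and at most $C\sqrt\mu$ at $w=u/\sqrt\mu$. The excess risk under $P_u'$ therefore satisfies
\begin{equation}\label{eqn:Eu'}
\Ecal'_u(w)\geq\mu\norm{w}-C\sqrt\mu.
\end{equation}

Next we recall the counting argument of \citet{long1995}. Draw $u$ uniformly from the sphere, and condition on the $X_i$ and on any randomness used by $\wh$. Under $P_u$ the label vector, and hence $\wh$, takes at most $2\sum_{j<d}\binom{n-1}{j}\leq2\big(\frac{en}{d-1}\big)^{d-1}$ values \citep{cover1965}. A spherical cap of angle $\theta_0\leq\pi/2$ has measure at most $\frac12\theta_0^{d-1}$. For $\theta_0=d/(20en)$, a union bound gives $\PP{\theta(\wh)\leq\theta_0}\leq0.1$. So for any estimator we can fix a $u$ with
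\begin{equation}\label{eqn:angle}
P_u\{\theta(\wh)>d/(20en)\}\geq0.9.
\end{equation}

{\em Part (a).} By~\eqref{eqn:Eu} and~\eqref{eqn:angle}, $\Ecal_u(\wh)\geq cd/n$ with $P_u$-probability at least $0.9$. Next let $A$ be the event $\norm{\wh}\leq(C+1)/\sqrt\mu$, with $C$ as in~\eqref{eqn:Eu'}. On $A$ we have $\Ecal_u(\wh)\geq c\sqrt\mu$, and on $A^c$ we have $\Ecal'_u(\wh)\geq\sqrt\mu$. Either $P_u(A)\geq0.4$ or $P'_u(A^c)\geq0.5$. Since $\eps_n\asymp\max\{d/n,\sqrt\mu\}$, part (a) follows.

{\em Part (b).} We must have $k\geq1$, since otherwise $\wt$ does not exist under $P_u$. Write $w=\wt$, with $w=0$ if there is no minimizer, and choose $u$ as in~\eqref{eqn:angle}. Use this $u$ to define $w_\parallel$ and $w_\perp$. By hypothesis and the total variation bound, with $P_u$-probability at least $0.6$ the minimizer exists and
\[\theta(w)\geq cd/n,\qquad\Ecal_u(w)\leq M\eps_n,\qquad\Ecal_u'(w)\leq M\eps_n.\]
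On this event, \eqref{eqn:Eu} and~\eqref{eqn:Eu'} give $\norm{w}(d^2/n^2+\mu)\leq C_M\eps_n$, that is, $\norm{w}\leq C_M/\eps_n$. They also give $1+\norm{w}\geq c_M/\eps_n$ and $\norm{w}\theta(w)^2\leq C_M\eps_n$. Now $\norm{w_\perp}\leq\norm{w}\theta(w)$ and $\norm{w}-w_\parallel\leq\norm{w}\theta(w)^2$, and $\eps_n$ is as small as we like when $M'$ is large. Therefore
\begin{equation}\label{eqn:location}
c_M/\eps_n\leq w_\parallel\leq C_M/\eps_n,\qquad\norm{w_\perp}\leq C_M.
\end{equation}

Under $P_u$, let $V_i=Z_i^\top u\geq0$. The vectors $(Z_i)_\perp$ are standard normal on $u^\perp$ and independent of the $V_i$. Let $I=\{i:\eps_n\leq V_i\leq2\eps_n\}$, let $G_I$ be the matrix with rows $(Z_i)_\perp^\top$ for $i\in I$, and let $w_1=\sqrt{n/k}\cdot u$. With probability at least $0.9$,
\begin{gather*}
ck\leq S_\parallel\leq Ck,\qquad\norm{S_\perp}\leq C\sqrt{kd},\qquad\Lcalt(w_1)\leq C\sqrt{k/n},\\
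|I|\geq cn\eps_n,\qquad\norm{G_I}_{\textnormal{op}}\leq C(\sqrt{|I|}+\sqrt d).
\end{gather*}
Here the lower bound on $S_\parallel$ is~\eqref{eqn:smallball} in the appendix. The bound on $|I|$ is Chebyshev's inequality, since $n\eps_n\geq\sqrt n$ is large. The others follow from Markov's inequality, using $\EE{\norm{G_I}_{\textnormal{op}}\mid I}\leq\sqrt{|I|}+\sqrt d$ \citep[Theorem 7.3.1]{vershynin2018}. Fix an outcome at which all of these bounds and~\eqref{eqn:location} hold.

To bound $k$ from above, we use~\eqref{eqn:linear} and the optimality of $w$:
\[c_Mk/\eps_n-C_M\sqrt{kd}\leq S^\top w\leq n\Lcalt(w)\leq n\Lcalt(w_1)\leq C\sqrt{kn}.\]
Since $d\leq n$, this gives $k\leq C_Mn\eps_n^2=C_Mk_*$.

To bound $k$ from below, note that $d\leq n\eps_n\leq C|I|$, so $\norm{G_Iw_\perp}^2\leq C_M|I|$. At least half of the indices $i\in I$ therefore satisfy $|Z_i^\top w_\perp|\leq C_M$, and hence $|Z_i^\top w|\leq C_M$ by~\eqref{eqn:location}. The equation $u^\top\nabla\Lcalt(w)=0$ reads
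\[S_\parallel=\sum_{i=1}^n\frac{V_i}{1+\exp\{Z_i^\top w\}}.\]
All terms on the right are nonnegative, and at least $|I|/2$ of them exceed $c_M\eps_n$. Thus $Ck\geq c_Mn\eps_n^2=c_Mk_*$.\qed

\section{Discussion}
For the feature distributions studied here, corruption regularizes logistic regression well before there are enough corrupted points to average over. The clean data confine the estimator to a narrow cone, and a single wrong label stops it from diverging along that cone. The number of flips that is minimax optimal for Gaussian features depends only on $n$ and $d$. It requires no knowledge of the covariance or of the signal strength.

Our results have several limits. They are stated at a fixed confidence level, and we have not optimized the dependence on $\delta$. Some loss of confidence is to be expected with one flip, since the flipped point may lie close to the decision boundary. For $d^3/n^2\ll k\ll k_*$, we have shown that the estimator is consistent but not minimax optimal, and we do not claim that the factor $k_*/k$ in~\eqref{eqn:main} is sharp. Theorem~\ref{thm:opt} concerns linear predictors only, and predictors outside this class can have smaller logistic risk in some settings \citep{foster2018}. Finally, our proof uses the curvature of the logistic loss. It would be interesting to know whether one flip also suffices for the hinge loss, and whether the chi-square law of Theorem~\ref{thm:exist} has an analogue for other log-concave features.

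\appendix
\section{Additional proofs}
Throughout the appendix we write $V=Z^\top u$, so that $|V|=|X^\top u|$. We use two consequences of the upper bound in Assumption~\ref{asm:X}. For any orthonormal $u,e$,
\begin{equation}\label{eqn:dens}
f(z_1,z_2)\leq C\exp\{-a|z_2|\},\qquad\EE{(X^\top u)^2\,\One{|X^\top u|\geq t}}\leq C\exp\{-at^p/2\}\textnormal{ for $t\geq0$}.
\end{equation}
In particular, every one-dimensional projection of $X$ has density and second moment at most $C$.

\subsection{Proof of Lemma~\ref{lem:pop}}
{\em Part (a).} The optimality conditions on the ball give $\nabla\Lcal(w_0)=-\lambda u$ with $\lambda\geq0$, and $\lambda=0$ if $r<T$. We then compare the contributions of correctly and incorrectly classified points, as in the norm bound of \citet{lee2021}. Since $\ell'(t)=-1/(1+e^t)$,
\[-\lambda=\EE{V\ell'(rV)}\geq\tfrac12\EE{V_-}-\EE{|V|e^{-r|V|}}.\]
The last expectation is at most $C/r^2$ by the density bound, and it is also at most $\EE{|V|}\leq C$. Therefore $\lambda+\frac12\EE{V_-}\leq C/R^2$.

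{\em Part (b).} We have $\ell(t)\leq e^{-|t|}+t_-$, and $\EE{e^{-|X^\top w|}}\leq C/\norm{w}\leq C/w_\parallel$. Write $Z^\top w=w_\parallel V+W$, where $W=Z^\top w_\perp$. Considering which of the two terms is larger in absolute value, we get
\[(Z^\top w)_-\leq2w_\parallel V_-+2|W|\cdot\One{|V|<|W|/w_\parallel}.\]
The first term has expectation at most $Cw_\parallel/R^2$ by part (a). By~\eqref{eqn:dens}, the second has expectation at most
\[C\int_\R\norm{w_\perp}|z|\cdot\frac{\norm{w_\perp}|z|}{w_\parallel}\cdot e^{-a|z|}\,dz\leq\frac{C\norm{w_\perp}^2}{w_\parallel}.\]

{\em Part (c).} Since $\ell''(t)\leq e^{-|t|}$, by Taylor's theorem it suffices to show that
\[\EE{(X^\top v)^2\exp\{-|X^\top(w_0+tv)|\}}\leq C\norm{v}_R^2/R\quad\textnormal{for all $t\in[0,1]$}.\]
If $r<1$, then $R=1$ and this follows from the second moment bound. Otherwise $r=R$. Choose a unit vector $e\perp u$ with $v_\perp=\norm{v_\perp}e$, and let
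\[U=(U_1,U_2)=(R\cdot X^\top u,\ X^\top e),\qquad H=X^\top(w_0+tv)=(1+tv_\parallel/R)\,U_1+t\norm{v_\perp}\,U_2.\]
The coefficient of $U_1$ lies in $[\frac12,\frac32]$, and that of $U_2$ lies in $[0,\frac12]$. Hence
\[(X^\top v)^2\leq\norm{v}_R^2\norm{U}^2\leq C\norm{v}_R^2(H^2+U_2^2),\]
and by~\eqref{eqn:dens} the density of $(H,U_2)$ at $(z_1,z_2)$ is at most $(C/R)\exp\{-a|z_2|\}$. Integrating $(z_1^2+z_2^2)\exp\{-|z_1|\}$ against this bound proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:emp}}
We choose constants so that each of the finitely many events below fails with probability at most $\delta/10$. There are fewer than ten of them.

First we prove~\eqref{eqn:growth}. By~\eqref{eqn:linear}, its left-hand side equals $\frac1n\sum_i\Psi(Z_i^\top w_0,Z_i^\top v)$, where
\[\Psi(t,z)=\ell(t+z)-\ell(t)-\ell'(t)z\geq0.\]
For $|t|\leq1$ we have $\Psi(t,z)\geq c\min\{z^2,|z|\}$. Indeed, for $|z|\leq1$ this holds because $\ell''\geq\ell''(2)$ on $[-2,2]$, and it extends to $|z|>1$ by convexity in $z$. Points in the slab $A=\{x:|x^\top u|\leq1/R\}$ have $|Z_i^\top w_0|\leq1$. It therefore suffices to show that
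\begin{equation}\label{eqn:count}
\#\{i:X_i\in A,\ |X_i^\top v|\geq a/2\}\geq cn/R\quad\textnormal{for all $v$ with $\norm{v}_R=1$}.
\end{equation}

Fix such a $v$ and define $U$ as in the previous proof. Then $X^\top v$ is the inner product of $U$ with the unit vector $(v_\parallel/R,\norm{v_\perp})$. The density of $U$ is at least $a/R$ on the disk of radius $a$, and $X\in A$ whenever $U$ lies in this disk. Hence
\[c/R\leq\PP{X\in A,\ |X^\top v|\geq a/2}\leq\PP{X\in A}\leq C/R.\]
In particular, $\PP{|X^\top v|\geq a/2\mid X\in A}\geq c_2$ for a constant $c_2>0$ that does not depend on $v$.

The number $N_A$ of sample points in $A$ is binomial, with mean at least $cn/R\geq cd/\kappa_0$. If $\kappa_0$ is small, Chebyshev's inequality shows that $N_A$ is at least half its mean with the required probability. Given which points lie in $A$, these points are i.i.d.~from the law of $X$ conditioned on $X\in A$. For a class of sets with VC dimension $\nu$, the expected uniform deviation between empirical and true probabilities is at most $C\sqrt{\nu/N_A}$ \citep[Theorem 8.3.23]{vershynin2018}. Halfspaces have $\nu=d+1$, and each set $\{x:|x^\top v|\geq a/2\}$ is a disjoint union of two halfspaces. By Markov's inequality, the deviation over all these sets is at most $C\sqrt{\kappa_0}\leq c_2/2$ with the required probability, if $\kappa_0$ is small. This proves~\eqref{eqn:count}.

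Next we prove~\eqref{eqn:grad}. We have $g=\big(\nabla\Lcalh(w_0)-\nabla\Lcal(w_0)\big)+S/n$. The first part is a centered average of $n$ i.i.d.~copies of $\ell'(rV)Z$, and
\[\ell'(rV)^2\leq\One{V<0}+\exp\{-r|V|\}.\]
Let $e\perp u$ be a unit vector and $W=X^\top e$. By~\eqref{eqn:dens}, $\EE{W^2\exp\{-r|V|\}}\leq C/R$. Moreover,
\[W^2\,\One{V<0}\leq W^2\,\One{|V|\leq W^2/R}+R\,V_-,\]
and both terms on the right have expectation at most $C/R$, by~\eqref{eqn:dens} and Lemma~\ref{lem:pop}(a). So each of the $d-1$ coordinates of $\ell'(rV)Z$ orthogonal to $u$ has second moment at most $C/R$. In the direction $u$, taking $t=(4/a)^{1/p}h(R)$ gives
\[\EE{\ell'(rV)^2V^2}\leq t\,\EE{V_-}+\EE{V^2\,\One{|V|\geq t}}+\EE{V^2\exp\{-r|V|\}}\leq\frac{C\,h(R)}{R^2}.\]
Therefore
\[\EE{\norm{\nabla\Lcalh(w_0)-\nabla\Lcal(w_0)}_{R,*}^2}\leq C\left[\frac{h(R)}{n}+\frac{d}{nR}\right].\]
For the second part, $\norm{\EE{Z}}\leq\sup_{\norm{e}=1}\EE{|X^\top e|}\leq C$ and $\EE{\norm{Z}^2}\leq Cd$, so
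\begin{equation}\label{eqn:Smoment}
\EE{S_\parallel^2}\leq Ck^2,\qquad\EE{\norm{S}^2}\leq C(k^2+kd).
\end{equation}
Thus $\EE{\norm{S/n}_{R,*}^2}\leq C(R^2k^2+kd)/n^2$, and $kd/n^2\leq d/(nR)$ by~\eqref{eqn:T}. Markov's inequality now gives~\eqref{eqn:grad}.

Finally we prove~\eqref{eqn:S}. We have $\Lcal(w_0)\leq C/R$, by Lemma~\ref{lem:pop}(b) if $r\geq1$, and because $\Lcal(w_0)\leq\Lcal(0)$ otherwise. Then by~\eqref{eqn:linear} and~\eqref{eqn:T},
\[\EE{\Lcalt(w_0)}\leq\Lcal(w_0)+CkR/n\leq C/R.\]
Since $\Lcalt\geq0$, Markov's inequality gives the first bound in~\eqref{eqn:S}. The third follows in the same way from~\eqref{eqn:Smoment}.

For the second, write $V_j=Z_j^\top u$, so that $S_\parallel=\sum_{j\leq k}|V_j|-2\sum_{j\leq k}(V_j)_-$. If the first sum is at most $sk$, then at least half of its terms are at most $2s$. Hence, for every $k\geq1$ and $s>0$,
\begin{equation}\label{eqn:smallball}
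\mathbb{P}\Big\{\sum_{j\leq k}|V_j|\leq sk\Big\}\leq2\,\PP{|V|\leq2s}\leq Cs.
\end{equation}
We take $s$ to be a small constant. By Lemma~\ref{lem:pop}(a) and Markov's inequality, $\sum_{j\leq k}(V_j)_-\leq Ck/R^2$ with the required probability. Together these give $S_\parallel\geq(c-C/R^2)k$, which completes the proof.\qed

\end{document}
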